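\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\bf Multistage Tests That Dominate the Sequential $t$-Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a normal mean with known variance, no test improves on the sequential
probability ratio test at either hypothesis. We prove that its classical
counterpart for unknown variance, the sequential $t$-test, is inadmissible.
For a symmetric indifference zone, every sequential $t$-test that always takes
at least four observations is beaten by a multistage test of bounded sample
size: both error probabilities are smaller, and so is the average sample
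number at every mean and every variance. For all other zones, and for the
two-sided test, such an improvement exists on the whole zone, endpoints
included, with at most two possible exceptions for each ratio of the
thresholds. In all cases, a sequential $t$-test that can take more than one
observation lacks the Wald--Wolfowitz optimum property.
\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent normal observations with unknown mean $\mu$
and unknown variance $\sigma^2$. Fix a number $\gamma$ and put
$\theta=(\mu-\gamma)/\sigma$. We consider testing
$\mathscr H_0:\theta\le\theta_0$ against $\mathscr H_1:\theta\ge\theta_1$,
where $(\theta_0,\theta_1)$ is the indifference zone. A test with sample number
$N$ is judged by its error probabilities
\begin{equation}\label{errors}
\alpha=\sup_{\theta\le\theta_0}\Pr\{\text{Reject }\mathscr H_0\mid\theta\},
\qquad
\beta=\sup_{\theta\ge\theta_1}\Pr\{\text{Accept }\mathscr H_0\mid\theta\},
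\end{equation}
and by its average sample number (ASN) $\E_\theta N$.

When $\sigma$ is known, the sequential probability ratio test (SPRT) has the
optimum property of Wald and Wolfowitz \cite{WW}: among all tests with no larger
error probabilities, it minimizes the ASN at both $\theta_0$ and $\theta_1$.
When $\sigma$ is unknown, Wald \cite{Wald} proposed to integrate it out with a
weighting function. The weight $d\sigma/\sigma$ gives the sequential $t$-test
\cite{Rushton1,Barnard,Rushton2}, which is the SPRT for the scale-invariant
part of the data. Chen \cite{Chen} objected to the unbounded sample number of
such tests and argued that the weighting function costs efficiency. For the
zone $(-\eps,\eps)$ he proposed multistage plans of bounded sample number, based
on the $t$-statistic, and bounded their error probabilities. His efficiency
claim raises a precise question. Can a bounded plan be better than the
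sequential $t$-test in both error probabilities and in the ASN at all parameter
values? With known variance, the Wald--Wolfowitz theorem forbids this.

Earlier results on the sequential $t$-test are favorable to it. The closest is
due to Lai \cite{Lai}, who proved that it has the Wald--Wolfowitz property
asymptotically, among invariant tests, as the error probabilities tend to zero.
By a theorem of Eisenberg, Ghosh and Simons \cite{EGS}, it cannot be improved by
an invariant test that stops no later on every sample path. Its likelihood
ratio is also exactly optimal for the growth-rate criterion of anytime-valid
testing \cite{PLHG,GK}. In the other direction, Brown, Cohen and Strawderman
\cite{BCS} showed that the usual \emph{fixed-sample} $t$-tests are inadmissible
among sequential tests, and Fauss and Zoubir \cite{FZ} computed tests that
improve on constant thresholds for autoregressive data. To our knowledge,
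neither the exact optimality nor the admissibility of the sequential $t$-test
has been settled. We prove the following.
i) For a symmetric zone the answer to the question is yes, provided that the
sequential $t$-test always takes at least four observations.
ii) The same holds for Wald's uniform weight, for the test that substitutes an
estimate of $\sigma$, and for a general class of analytic boundaries.
iii) For any other zone, almost every sequential $t$-test is beaten by a bounded
plan on the whole closed zone.
iv) No sequential $t$-test that can take a second observation has the
Wald--Wolfowitz property.

Our plans use the statistic
\[
W_n=\frac{\sum_{i=1}^n(X_i-\gamma)}{\sqrt{\sum_{i=1}^n(X_i-\gamma)^2}} .
\]
For $n\ge2$ it equals $\sqrt n\,T_n/\sqrt{n-1+T_n^2}$, an increasing function of
Student's statistic $T_n$. A \emph{plan} consists of boundaries
$-\infty\le a_n\le b_n\le\infty$, $n\ge1$, and works as follows.

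(i) Sampling goes on as long as $a_n<W_n<b_n$.

(ii) On stopping, $\mathscr H_0$ is accepted if $W_n\le a_n$ and is rejected
otherwise.

\noindent
A plan is \emph{closed} if $a_s=b_s$ for some $s$. It is then a nonrandomized
multistage test of the general form used in \cite{Chen}, with $N\le s$. A plan
is \emph{open} if $\Pr\{N>n\}>0$ for all $n$. Adding a positive constant to all
observations cannot decrease any $W_n$. Hence, for every plan, the suprema in
\eqref{errors} are attained at $\theta_0$ and $\theta_1$. We say that a plan
with characteristics $\alpha',\beta',N'$ \emph{dominates} a plan with
characteristics $\alpha,\beta,N$ \emph{on a set} $\Theta$ if
\[
\alpha'<\alpha,\qquad \beta'<\beta,\qquad
\inf_{\theta\in\Theta}\,(\E_\theta N-\E_\theta N')>0 .
\]
To define the sequential $t$-test, put, for real $\nu>0$,
\[
J_\nu(z)=\frac{2^{1-\nu/2}}{\Gamma(\nu/2)}\int_0^\infty r^{\nu-1}e^{-r^2/2+zr}\,dr,
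\qquad f_\theta(\nu,w)=e^{-\nu\theta^2/2}J_\nu(\theta w).
\]
The test with thresholds $0<A<1<B$ samples as long as
$\Lambda_n=f_{\theta_1}(n,W_n)/f_{\theta_0}(n,W_n)$ lies in $(A,B)$, and rejects
$\mathscr H_0$ if $\Lambda_N\ge B$. It is a plan, because $\Lambda_n$ is strictly
increasing in $W_n$ \cite{Kruskal}. We call it \emph{trivial} if $N=1$ almost
surely.

Section 2 treats symmetric zones, and Section 3 treats the other zones and the
two-sided test. Section 4 gives the perturbation principle on which both
depend, and Section 5 concludes. The proofs occupy the appendices.

We write $\varphi$ for the standard normal density and $\delta_x$ for the unit
mass at $x$. The space $C_0(\Theta)$ consists of the continuous functions on
$\Theta$ that vanish at infinity, with the supremum norm. The symbols
$\Pr^{n,w}_\theta$ and $\E^{n,w}_\theta$ refer to the Markov chain
$(W_k)_{k\ge n}$ started at $W_n=w$; see Lemma \ref{chain}.

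\section{Testing the Mean with a Symmetric Indifference Zone}

In this section $\theta_0=-\eps$ and $\theta_1=\eps>0$, as in \cite{Chen}. The
thresholds need not be symmetric. Our main result is the following.

\begin{theorem}\label{main}
Consider a sequential $t$-test for the zone $(-\eps,\eps)$.

(I) If the test is not trivial, then for every compact set $\Theta$ there is a
closed plan that dominates it on $\Theta$.

(II) If the test always takes at least four observations, then there is a closed
plan that dominates it on $\R$. In particular, this holds whenever
\begin{equation}\label{suff}
\min\{\ln B,\,-\ln A\}\ge3\eps\sqrt{\eps^2+4}.
\end{equation}
\end{theorem}

The proof is in Appendix A. For example, the thresholds $B=1/A=19$ correspond to
nominal error probabilities of $0.05$, and they satisfy \eqref{suff} for all
$\eps\le0.47$. Theorem \ref{main} follows from a result that uses only the
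analytic form of the boundaries.

\begin{definition}
An open plan is regular if there are $\nu_0>0$ and real-analytic functions
$a(\nu)<0<b(\nu)$, defined on an open interval containing $[\nu_0,\infty)$, such
that

(a) $a_n=a(n)$ and $b_n=b(n)$ for all large $n$;

(b) $\max\{-a(\nu),b(\nu)\}$ equals $1$ at $\nu=\nu_0+1$ and is less than $1$
for $\nu>\nu_0+1$;

(c) $a$ and $b$ extend holomorphically to a half-plane $\re\nu>\nu^*$, in which
$\sqrt\nu\,a(\nu)\to a_\infty<0$ and $\sqrt\nu\,b(\nu)\to b_\infty>0$ as
$|\nu|\to\infty$.
\end{definition}

\begin{theorem}\label{regular}
Every regular plan is dominated, on any given compact set, by a closed plan. If
the plan always takes at least three observations and
\begin{equation}\label{range}
\max\{a(\nu)^2,b(\nu)^2\}<\nu\qquad\text{for all }\nu\ge\nu_0,
\end{equation}
then it is dominated on $\R$ by a closed plan.
\end{theorem}

The proof is in Appendix B, and its idea is as follows. An undominated plan must
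be indifferent between stopping and continuing at its boundaries. Carlson's
theorem extends this identity from large integers $n$ to all real $\nu>\nu_0$.
Now a single huge observation sends $W_{n+1}$ close to $\pm1$, whatever the past.
This produces a branch point in $\nu$ where a boundary passes through $\pm1$,
and the branch point is incompatible with the identity. Nothing of this kind
happens when $\sigma$ is known.

We mention two other applications. If $\sigma$ is weighted by Lebesgue measure,
as in \cite{Wald}, then $J_n$ is replaced by $J_{n-1}$ and the boundaries become
$a(\nu-1)$ and $b(\nu-1)$. Both conclusions of Theorem \ref{main} therefore hold
for this version too, with the same $A$, $B$ and $\eps$. Next, consider the SPRT
with the sample standard deviation in place of $\sigma$, in the spirit of
\cite{Cox}. After a pilot sample of size at least three, it continues while
$a_\infty<\sqrt n\,T_n<b_\infty$, where $a_\infty=\ln A/(2\eps)$ and
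$b_\infty=\ln B/(2\eps)$. Here $b(\nu)=b_\infty(\nu-1+b_\infty^2/\nu)^{-1/2}$,
and similarly for $a(\nu)$. If $\nu_0=\max\{a_\infty^2,b_\infty^2\}-1$ exceeds
$1$, this plan is regular and satisfies \eqref{range}, so it is dominated on
$\R$.

\section{Testing the Mean with an Asymmetric Indifference Zone}

We now allow any zone with $\theta_0+\theta_1\ne0$, including the usual choice
$\theta_0=0$. We also cover the two-sided sequential $t$-test of $\theta=0$
against $|\theta|=\theta_1$. In that problem $\theta_0=0$, the error
probabilities are those at $0$ and $\pm\theta_1$, plans use $|W_n|$ in place of
$W_n$, and $f_\theta$ is replaced by $(f_\theta+f_{-\theta})/2$. All
characteristics are then even in $\theta$, so we take the parameter space to be
$[0,\infty)$.

\begin{theorem}\label{general}
Consider the nontrivial sequential $t$-tests for a given zone with
$\theta_0+\theta_1\ne0$, or the two-sided tests for a given $\theta_1>0$.

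(I) Each of these tests is dominated by a closed plan on $\{\theta_0\}$ or on
$\{\theta_1\}$.

(II) For each value of $B/A$ there is a set of at most two values of $AB$ outside
which the following holds. For every compact set $\Theta'$ disjoint from
$[\theta_0,\theta_1]$, the test is dominated on $[\theta_0,\theta_1]\cup\Theta'$
by a closed plan.
\end{theorem}

The proof is in Appendix C. Theorems \ref{main}(I) and \ref{general}(I) together
show that the Wald--Wolfowitz property fails for every nontrivial sequential
$t$-test.

Here the obstruction appears at large sample sizes. The process $\ln\Lambda_n$
is asymptotically a random walk, for which constant thresholds are optimal. The
correction of order $1/n$ imposes two linear conditions on a space of dimension
two. A rearrangement of paths shows that these conditions are independent, apart
from the stated exceptions.

\section{Perturbation of Boundaries}

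Fix an open plan whose boundaries are finite for large $n$. Let $N_n$ be the
first $k>n$ with $W_k\notin(a_k,b_k)$. Under $\Pr^{n,w}_\theta$, acceptance and
rejection refer to the decision at time $N_n$. Given $\lambda_0,\lambda_1\ge0$
and a finite measure $\Pi\ge0$, define the \emph{risk of continuing} by
\begin{align*}
\mathcal R_n(w)={}&\int f_\theta(n,w)\,\E^{n,w}_\theta(N_n-n)\,\Pi(d\theta)\\
&+\lambda_0f_{\theta_0}(n,w)\Pr\nolimits^{n,w}_{\theta_0}\{\text{Reject}\}
+\lambda_1f_{\theta_1}(n,w)\Pr\nolimits^{n,w}_{\theta_1}\{\text{Accept}\}.
\end{align*}

\begin{theorem}\label{multiplier}
Let $\Theta$ be compact, or let $\Theta=\R$ and let the plan always take at
least three observations. Suppose that, for each large $n$, the interval
$[a_n,b_n]$ has a neighborhood $O_n$ with the following properties.

(C1) $\Pr\{N\ge n,\ W_n\in O\mid\theta=0\}>0$ for every nonempty open
$O\subset O_n$.

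(C2) There are $\zeta<1$ and $\omega_n\in C_0(\R)$ such that
$f_\theta(n,w)\Pr^{n,w}_\theta\{N_n>n+k\}\le\omega_n(\theta)\zeta^k$ for all
$k\ge0$, $w\in O_n$ and $\theta\in\Theta\cup\{\theta_0,\theta_1\}$.

\noindent
If no closed plan dominates the given plan on $\Theta$, then there are
$\lambda_0,\lambda_1\ge0$ and a finite measure $\Pi\ge0$ on $\Theta$, not all
zero, such that for all large $n$
\begin{equation}\label{indiff}
\mathcal R_n(a_n)=\lambda_1f_{\theta_1}(n,a_n),\qquad
\mathcal R_n(b_n)=\lambda_0f_{\theta_0}(n,b_n).
\end{equation}
\end{theorem}

The proof is in Appendix D. For compact $\Theta$ it applies without change to
the two-sided problem. Equations \eqref{indiff} are the familiar boundary
conditions of a Bayes test, as in \cite{WW}, and the separation argument is the
usual one of complete class theory. We need this particular version because it
yields an improvement that is nonrandomized, closed, and uniform over the whole
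line.

\section{Conclusion}

The optimum property of the SPRT does not survive the elimination of an unknown
variance. For the zone studied in \cite{Chen}, and under a mild condition on the
thresholds, one can bound the sample number and at the same time lower both
error probabilities and the entire ASN function.

Our results are existence theorems. They do not assert that the particular
boundaries of \cite{Chen} achieve the improvement, and they do not estimate the
gain or the number of stages. By the asymptotic optimality in \cite{Lai}, the
relative gain at $\theta_0$ and $\theta_1$ must be small at small error
probabilities. For asymmetric zones we have not decided whether the exceptions
in Theorem \ref{general}(II) occur, nor whether domination on $\R$ is possible.

\appendix

\section{Proof of Theorem \ref{main}}

In all proofs we take $\gamma=0$ and $\sigma=1$. We begin with three lemmas and
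then deduce Theorem \ref{main} from Theorem \ref{regular}. The first lemma is a
standard consequence of invariance; compare \cite{HWG}.

\begin{lemma}\label{chain}
Let $R_n=(\sum_{i\le n}X_i^2)^{1/2}$ and $\xi_n=\arctan(X_{n+1}/R_n)$. Let
$\mathscr F_n$ be generated by $W_1,\xi_1,\dots,\xi_{n-1}$. Then
\[
W_{n+1}=W_n\cos\xi_n+\sin\xi_n .
\]
Under $\theta=0$, the angle $\xi_n$ is independent of $\mathscr F_n$ and has
density $C_n\cos^{n-1}\xi$ on $(-\frac\pi2,\frac\pi2)$, where
$C_\nu=\Gamma(\frac{\nu+1}2)/(\sqrt\pi\,\Gamma(\frac\nu2))$. On $\mathscr F_n$,
the likelihood ratio of $\theta$ to $0$ is $f_\theta(n,W_n)$. Under $\theta$,
the conditional density of $R_n$ given $\mathscr F_n$ is proportional to
$r^{n-1}e^{-r^2/2+\theta W_nr}$. In particular, $(W_n)$ is a Markov chain under
every $\theta$.
\end{lemma}

\begin{proof}
The variables $R_n,W_1,\xi_1,\dots,\xi_{n-1}$ are spherical coordinates of
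$(X_1,\dots,X_n)$. Under $\theta=0$ they are independent, the angles have the
stated densities, and $R_n$ has the chi distribution with $n$ degrees of
freedom. The likelihood ratio of the full sample is
$\exp(\theta R_nW_n-n\theta^2/2)$. Integration over $R_n$ and Bayes' formula give
the remaining claims.
\end{proof}

\begin{lemma}\label{real}
Let $m_\nu=J_\nu'/J_\nu$ and $\varrho_\nu(z)=(z+\sqrt{z^2+4\nu})/2$. For real
$z$ and $\nu>0$, the number $m_\nu(z)$ is strictly increasing in $\nu$, and
$m_\nu(z)<\varrho_\nu(z)<m_{\nu+1}(z)$.
\end{lemma}

\begin{proof}
The number $m_\nu(z)$ is the mean of the density proportional to
$r^{\nu-1}e^{-r^2/2+zr}$. Raising $\nu$ multiplies this density by an increasing
function, and so raises the mean. Integration by parts gives
$m_\nu m_{\nu+1}=\nu+zm_\nu$. Therefore $m_\nu^2<\nu+zm_\nu$, which means that
$m_\nu<\varrho_\nu$. It follows that
$m_{\nu+1}=z+\nu/m_\nu>z+\nu/\varrho_\nu=\varrho_\nu$.
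\end{proof}

\begin{lemma}\label{complex}
If $\re\nu$ is large enough, then
$|J_\nu(z)|\le2\exp(|z||\nu|^{1/2}+|z|^2/2)$ for all complex $z$. As
$|\nu|\to\infty$ in such a half-plane, $J_\nu(z/\sqrt\nu)\to e^z$ locally
uniformly. For each $M$ we have, once $\re\nu$ is large enough,
\begin{equation}\label{envelope}
|f_\theta(\nu,w)|\le2e^{M|\theta|-\theta^2}
\qquad\text{for }\theta\in\R,\ |w|\le M|\nu|^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
We have $J_\nu(z)=\sum_k j_k(\nu)z^k/k!$ with
$j_k(\nu)=2^{k/2}\Gamma(\frac{\nu+k}2)/\Gamma(\frac\nu2)$. Here $j_0=1$ and
$j_{k+2}=(\nu+k)j_k$, while $j_1(\nu)/\sqrt\nu\to1$ by Stirling's formula. Thus
$|j_k(\nu)|\le2j_k(|\nu|)$, and $|J_\nu(z)|\le2J_{|\nu|}(|z|)$. By Lemma
\ref{real}, $m_{|\nu|}(x)\le x+|\nu|^{1/2}$ for $x\ge0$. Integrating this gives
the first bound, which implies \eqref{envelope}. The functions
$J_\nu(z/\sqrt\nu)$ are locally uniformly bounded, and their Taylor coefficients
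tend to $1/k!$. This gives the limit.
\end{proof}

We turn to the theorem. Put $L(\nu,z)=\ln J_\nu(z)-\ln J_\nu(-z)$, so that
$\ln\Lambda_n=L(n,\eps W_n)$. As a function of $z$, it is odd and unbounded, and
$\partial_zL=m_\nu(z)+m_\nu(-z)>0$. For $z>0$ it is strictly increasing in $\nu$.
Hence the equations
\[
L(\nu,\eps a(\nu))=\ln A,\qquad L(\nu,\eps b(\nu))=\ln B
\]
define real-analytic functions on $(0,\infty)$, with $-a$ and $b$ positive and
strictly decreasing.

By Lemma \ref{complex},
$J_\nu(\eps x/\sqrt\nu)-BJ_\nu(-\eps x/\sqrt\nu)\to e^{\eps x}-Be^{-\eps x}$. By
Rouch\'e's theorem, for large $\re\nu$ the left side has exactly one zero in a
small disc about $\ln B/(2\eps)$. This zero is holomorphic in $\nu$ and tends to
the center of the disc. For real $\nu$ it is real, by uniqueness, and so it
equals $\sqrt\nu\,b(\nu)$. The same argument applies to $a$, which proves (c).

If the test is not trivial, then $\max\{-a(1),b(1)\}>1$, since $W_1=\pm1$. This
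gives $\nu_0>0$ as in (b). The test is open, because by Lemma \ref{chain} the
next value $W_{n+1}$ can fall in any subinterval of $(-1,1)$. So the test is
regular, and (I) follows from Theorem \ref{regular}.

For (II) we verify \eqref{range}. Lemma \ref{real} gives, for $\nu>1$,
\begin{equation}\label{dL}
\sqrt{z^2+4\nu-4}<\partial_zL(\nu,z)<\sqrt{z^2+4\nu}.
\end{equation}
For $\nu\ge3$ we have $z^2+4\nu+4<3(3z^2+4\nu-4)$. Comparing derivatives in $z$,
we obtain $L(\nu+1,\eps)<L(\nu,\sqrt3\,\eps)$ for $\nu\ge3$. Let
$\ell=\max\{\ln B,-\ln A\}=L(\nu_0+1,\eps)$. The support of $W_3$ is
$[-\sqrt3,\sqrt3]$, so the hypothesis of (II) implies
$\ell\ge L(3,\sqrt3\,\eps)>L(4,\eps)$. Thus $\nu_0>3$. For $\nu\ge\nu_0$ it
follows that $L(\nu,\eps\sqrt\nu)\ge L(\nu_0,\sqrt3\,\eps)>\ell$, which is
\eqref{range}.

Finally, \eqref{dL} gives
$|\ln\Lambda_n|\le L(3,\sqrt3\,\eps)<3\eps\sqrt{\eps^2+4}$ for $n\le3$. Hence
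\eqref{suff} implies $N\ge4$. \qed

\section{Proof of Theorem \ref{regular}}

Replacing each $X_i$ by $-X_i$ if necessary, we assume that $a(\nu_0+1)=-1$.

For real $w$ and $|v|<1$, the inequality $w\cos\xi+\sin\xi\ge v$ holds for
$\xi\in(-\frac\pi2,\frac\pi2)$ exactly when $\xi\ge\Xi(w,v)$, where
\[
\Xi(w,v)=\arcsin\frac v{\sqrt{1+w^2}}-\arctan w .
\]
Under $\theta=0$, the transition density of the chain on $(-1,1)$ is therefore
$k_n(w,v)$, where
\[
k_\nu(w,v)=\frac{C_\nu\cos^{\nu-1}\Xi(w,v)}{\sqrt{1+w^2-v^2}} .
\]
We have $\Xi(w,v)=v-w+O(|v|^3+|w|^3)$ and $C_\nu\sim\sqrt{\nu/(2\pi)}$. Hence,
as $|\nu|\to\infty$ in a right half-plane,
\begin{equation}\label{kernel}
\nu^{-1/2}k_\nu(x/\sqrt\nu,\,y/\sqrt\nu)\to\varphi(y-x)
\end{equation}
uniformly for bounded complex $x$ and $y$.

Condition (C1) holds because the plan is open and $k_n>0$. By \eqref{kernel},
under $\theta=0$ the probability of moving from $[a_n,b_n]$ into
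$(a_{n+1},b_{n+1})$ is at most some $\zeta<1$ for all large $n$. The left side
of (C2) equals $\E_0^{n,w}[f_\theta(n+k,W_{n+k});\,N_n>n+k]$, so (C2) follows
from \eqref{envelope}.

Suppose that no closed plan dominates. Theorem \ref{multiplier} provides
$\lambda_0,\lambda_1,\Pi$. Either $\Pi$ has compact support or \eqref{range}
holds. Put
\[
h(\nu,w)=\int f_\theta(\nu,w)\,\Pi(d\theta),\qquad
g=\lambda_0f_{-\eps}-\lambda_1f_\eps,\qquad
G(n,w)=\mathcal R_n(w)-\lambda_1f_\eps(n,w).
\]
Conditioning on the next observation shows that, for large integers $\nu$,
\begin{equation}\label{rec}
G(\nu,w)=h(\nu,w)+Q(\nu,w)+\int_{a(\nu+1)}^{b(\nu+1)}k_\nu(w,v)\,G(\nu+1,v)\,dv,
\end{equation}
where
\[
Q(\nu,w)=C_\nu\int_{\Xi(w,b(\nu+1))}^{\pi/2}
\cos^{\nu-1}\xi\;g(\nu+1,\,w\cos\xi+\sin\xi)\,d\xi .
\]
Equations \eqref{indiff} say that $G(n,a_n)=0$ and $G(n,b_n)=g(n,b_n)$ for large
$n$.

\paragraph{Step 1: Extension to a half-plane.}
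For large $\re\nu$, parametrize the complex segment from $a(\nu)$ to $b(\nu)$ by
$w_\nu(t)=(1-t)a(\nu)+t\,b(\nu)$, $0\le t\le1$. The integral in \eqref{rec}
becomes an operator $\mathcal K_\nu$ on $C[0,1]$, holomorphic in $\nu$. By (c)
and \eqref{kernel}, its kernel tends uniformly to $l\varphi(l(t'-t))$, where
$l=b_\infty-a_\infty$. Thus $\|\mathcal K_\nu\|\le\zeta<1$ in a right half-plane.

Let $S_\nu(t)=(h+Q)(\nu,w_\nu(t))$. The term $h$ is holomorphic in $\nu$ and
bounded, by \eqref{envelope}. In $Q$, integrate along the segment from the lower
limit to $0$, and then along $[0,\pi/2]$. The first piece has length
$O(|\nu|^{-1/2})$, so $\cos^{\nu-1}\xi$ is bounded on the whole path. By Lemma
\ref{complex}, $S_\nu$ is holomorphic in $\nu$ and
$\|S_\nu\|=O(\exp(c|\nu|^{1/2}))$ for some $c$. The same is then true of
\begin{equation}\label{series}
G(\nu,w_\nu(\cdot)):=S_\nu+\sum_{j\ge1}\mathcal K_\nu\cdots\mathcal K_{\nu+j-1}S_{\nu+j}.
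\end{equation}
This function satisfies \eqref{rec}. At large integers it agrees with the
original $G$, as one sees by iterating \eqref{rec}, since $G(n,\cdot)$ is bounded
on $[a_n,b_n]$ uniformly in $n$.

Carlson's theorem \cite[\S5.8]{Titchmarsh} states that a function which is
holomorphic for $\re\nu\ge0$, is $O(e^{c|\nu|})$ there for some $c<\pi$, and
vanishes at $0,1,2,\dots$ is identically zero. After an integer shift it applies
to
\[
F(\nu)=G(\nu,b(\nu))-g(\nu,b(\nu)).
\]
Therefore $F(\nu)=0$ for all large real $\nu$.

\paragraph{Step 2: Continuation down to $\nu_0$.}
If $\Pi$ has compact support, $h$ is jointly real-analytic for $\nu>0$ and
$w\in\R$. Otherwise it is jointly real-analytic for $w^2<\nu$. Indeed, for
complex $(\nu,w)$ the real part of $-r^2/2+\theta wr-\nu\theta^2/2$ is at most
$-\frac12[1-(\re w)^2/\re\nu]r^2$, so $f_\theta$ is bounded near each such point
uniformly in $\theta$. Let $\Omega$ be the part of the relevant region where
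$\nu>\nu_0$. In both cases $\Omega$ contains $\{\nu\}\times[a(\nu),b(\nu)]$ for
every $\nu>\nu_0$.

For $\nu>\nu_0$, the limits $a(\nu+1)$ and $b(\nu+1)$ lie in $(-1,1)$, so $Q$ and
the kernel in \eqref{rec} are real-analytic. Starting from \eqref{series} and
applying \eqref{rec} finitely many times, we extend $G$ to a jointly
real-analytic function on $\Omega$. Hence $F$ is real-analytic on
$(\nu_0,\infty)$, and $F=0$ there.

\paragraph{Step 3: The branch point.}
Put
\[
v(\nu,\xi)=b(\nu)\cos\xi+\sin\xi,\qquad
\xi_-=\Xi(b(\nu),a(\nu+1)),\qquad \xi_+=\Xi(b(\nu),b(\nu+1)).
\]
Since $b(\nu_0)>0$, both $\xi_-$ and $\xi_+$ are analytic near $\nu_0$, with
$\xi_-(\nu_0)=-\pi/2$ and $|\xi_+(\nu_0)|<\pi/2$. Rewrite the integral in
\eqref{rec} in terms of the angle. For $\nu>\nu_0$ this gives
$F=\widetilde F-H$, where
\begin{align*}
\widetilde F(\nu)&=(h+Q-g)(\nu,b(\nu))
+C_\nu\int_{-\pi/2}^{\xi_+}\cos^{\nu-1}\xi\;G(\nu+1,v(\nu,\xi))\,d\xi,\\
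H(\nu)&=C_\nu\int_{-\pi/2}^{\xi_-}\cos^{\nu-1}\xi\;G(\nu+1,v(\nu,\xi))\,d\xi .
\end{align*}
For $\nu\ge\nu_0$ and $-\pi/2\le\xi\le\xi_+$ we have $|v(\nu,\xi)|\le1$, so the
point $(\nu+1,v(\nu,\xi))$ lies in the open set $\Omega$. Also $\cos^{\nu-1}\xi$
is integrable, because $\nu_0>0$, and $h$ is analytic near $(\nu_0,b(\nu_0))$. It
follows that $\widetilde F$ is analytic in a full neighborhood of $\nu_0$, and
that $H$ is real-analytic on $(\nu_0,\infty)$.

Let $\delta(\nu)=\xi_-+\pi/2$. This analytic function vanishes at $\nu_0$ and is
positive for $\nu>\nu_0$. The substitution $\xi=-\pi/2+\delta t$ gives
$H=\delta^\nu\widetilde H$, where
\[
\widetilde H(\nu)=C_\nu\int_0^1t^{\nu-1}
\Bigl(\frac{\sin\delta t}{\delta t}\Bigr)^{\nu-1}
G\bigl(\nu+1,v(\nu,-\tfrac\pi2+\delta t)\bigr)\,dt
\]
is analytic near $\nu_0$. Suppose that $\widetilde H$ is not identically zero.
Since $F=0$, the meromorphic function $\Phi=\widetilde F/\widetilde H$ equals
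$\delta^\nu$ to the right of $\nu_0$. Then
$\ln\delta=\Phi'/\Phi-\nu\delta'/\delta$ is meromorphic at $\nu_0$. This is
impossible, because $\ln\delta$ is unbounded but grows only logarithmically as
$\nu\downarrow\nu_0$. Hence $H=0$ on $(\nu_0,\infty)$. In particular,
\begin{equation}\label{extra}
\int_{-1}^{a_{n+1}}k_n(b_n,v)\,G(n+1,v)\,dv=0\qquad\text{for all large integers }n.
\end{equation}

\paragraph{Step 4: The limit $n\to\infty$.}
The first equation in \eqref{indiff} implies
\begin{equation}\label{hbound}
h(n,a_n)\le\lambda_1f_\eps(n,a_n)\le\lambda_1e^{-n\eps^2/2}.
\end{equation}
By Lemma \ref{complex} and Fatou's lemma, $\Pi$ has no mass in $(-\eps,\eps)$.
Let $c_0$ and $c_1$ be its masses at $-\eps$ and $\eps$. By dominated
convergence, $e^{n\eps^2/2}h(n,x/\sqrt n)\to c_0e^{-\eps x}+c_1e^{\eps x}$
locally uniformly in $x$.

If $\sqrt n\,w\to x$, then by \eqref{kernel}, Lemma \ref{complex} and Scheff\'e's
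lemma, the law of $\sqrt{n+1}\,W_{n+1}$ under $\Pr^{n,w}_\theta$ tends in total
variation to the normal law with mean $x+\theta$ and variance $1$. Taking
$\theta=\pm\eps$ gives the convergence of $e^{n\eps^2/2}Q(n,x/\sqrt n)$. Now
multiply \eqref{series} and \eqref{rec} by $e^{n\eps^2/2}$. The series converges
term by term, with geometric domination. We find that
$e^{n\eps^2/2}G(n,x/\sqrt n)\to e^{\eps x}U(x)$ locally uniformly on $\R$, where
\[
U(x)=c_1+c_0e^{-2\eps x}+\int\varphi(y-x-\eps)\widetilde U(y)\,dy,\qquad
\widetilde U(y)=\begin{cases}0,&y\le a_\infty,\\ U(y),&a_\infty<y<b_\infty,\\
\lambda_0e^{-2\eps y}-\lambda_1,&y\ge b_\infty.\end{cases}
\]
The function $U$ is smooth, and \eqref{indiff} makes $\widetilde U$ continuous.
Thus $U(a_\infty)=0$ and
\begin{equation}\label{deriv}
U'(x)=-2\eps c_0e^{-2\eps x}+\int\varphi(y-x-\eps)\widetilde U'(y)\,dy .
\end{equation}
The kernel gives $[a_\infty,b_\infty]$ mass less than $1$, and
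$\widetilde U'\le0$ outside this interval. So $U'$ cannot have a positive maximum
on the interval, and $\widetilde U'\le0$ almost everywhere.

If $c_0=\lambda_0=0$, the same argument applies to $-U'$. Then $\widetilde U=0$,
so $\lambda_1=0$, and $\Pi=0$ by \eqref{hbound}. This is excluded. Hence
$c_0+\lambda_0>0$, and \eqref{deriv} shows that $U'<0$ everywhere. Therefore
$U>0$ on $(-\infty,a_\infty)$.

For $v\le0$ we have $e^{(n+1)\eps^2/2}G(n+1,v)\ge-\lambda_1$, since
$\mathcal R_{n+1}\ge0$. Multiply \eqref{extra} by $e^{(n+1)\eps^2/2}$. The
convergence in total variation and Fatou's lemma give
\[
0\ge\int_{-\infty}^{a_\infty}\varphi(y-b_\infty)\,e^{\eps y}U(y)\,dy>0,
\]
a contradiction. \qed

\section{Proof of Theorem \ref{general}}

We first treat the one-sided test. By reflection we may assume that
$\theta_0+\theta_1>0$. In this appendix $x_n=\ln\Lambda_n$, $a=\ln A$ and
$b=\ln B$, and $\theta$ ranges over a fixed compact set containing $\theta_0$ and
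$\theta_1$.

By Lemma \ref{chain}, given $W_n=t\sqrt n$, the variable $U_n=\ln(R_n/\sqrt n)$
has density proportional to $e^{n\Psi(u)}$, where
\[
\Psi(u)=u-\tfrac12e^{2u}+\theta te^u-\tfrac12\theta^2 .
\]
The only critical point of $\Psi$ is its maximum, at $e^u=\rho$, where $\rho>0$
solves $\rho^2=1+\theta t\rho$. Write $\psi(\theta,t)$ for the maximal value and
$\kappa=1+\rho^2=-\Psi''(\ln\rho)$. For $t>0$,
\begin{equation}\label{dpsi}
\partial_t\psi=\theta\rho=\frac{\kappa-2}t,\qquad
\partial_t\ln\rho=\frac{\kappa-2}{t\kappa},
\end{equation}
and $\kappa$ increases with $\theta$. So $\psi(\theta_1,t)-\psi(\theta_0,t)$ is
strictly increasing for $t\ge0$. It is negative at $t=0$. It is positive at
$t=1$, because $\psi(\theta,1)=\max_\rho\{\ln\rho-(\rho-\theta)^2/2\}$ increases
with $\theta$. Let $t_*\in(0,1)$ be its zero, and let $\rho_i,\kappa_i$ be the
values at $(\theta_i,t_*)$. Then $\kappa_1>\kappa_0$.

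Laplace's method gives
$\ln f_\theta(n,t\sqrt n)=n\psi(\theta,t)-\frac12\ln\kappa+l_n+O(1/n)$, locally
uniformly, where $l_n$ depends only on $n$. Hence, uniformly for bounded $x$, the
state $x_n=x$ corresponds to
\begin{equation}\label{state}
t=t_*+\frac{t_*\,[x+\frac12\ln(\kappa_1/\kappa_0)]}{n(\kappa_1-\kappa_0)}+o(1/n).
\end{equation}
The function $\psi(\cdot,t_*)$ is strictly concave, since
$\ln\rho-\rho^2/2+\theta t_*\rho-\theta^2/2$ is strictly concave in
$(\rho,\theta)$. At the states \eqref{state} we therefore have
\begin{equation}\label{ratio}
f_\theta/f_{\theta_0}\to\infty\ \text{ for }\theta_0<\theta<\theta_1,\qquad
\sup_{\theta\in\Theta'}f_\theta/f_{\theta_0}=o(1/n).
\end{equation}

Let $p_\theta(y)=\rho\varphi(\rho y-\theta)$, with $\rho$ evaluated at
$(\theta,t_*)$. Using \eqref{dpsi} and $\psi(\theta_0,t_*)=\psi(\theta_1,t_*)$,
we get
\[
Z(y):=\ln\frac{p_{\theta_1}(y)}{p_{\theta_0}(y)}
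=-\frac{\kappa_1-\kappa_0}2\Bigl(1+y^2-\frac{2y}{t_*}\Bigr).
\]
This is a concave quadratic, and its maximum is positive because $t_*<1$. Let $p$
be the density of $Z(Y)$ when $Y$ has density $p_{\theta_0}$. Its support is
bounded above. Define
\[
\tau=\frac{\kappa_0}{\kappa_1-\kappa_0},\qquad q(z)=e^{-\tau z}p(z),\qquad
K(z)=\int_z^\infty u\,q(u)\,du,\qquad \Delta_s(x)=\min\{e^{x-s},1\}.
\]
Let $P$ be the transition operator of the random walk with step density $p$. Let
$P_n$ be the transition operator from $x_n$ to $x_{n+1}$ under $\theta_0$.

\begin{lemma}\label{step}
(i) Conditions (C1) and (C2) hold. For large $n$, the probability of leaving
$(a,b)$ at the next step is bounded away from zero, uniformly in $n$, $\theta$
and $x_n\in[a,b]$. Under $\theta_0$, the law of $x_{n+1}-x_n$ tends weakly to
$p$, uniformly in $x_n\in[a,b]$.

(ii) There are constants $c>0$ and $c^*$, depending only on $\theta_0$ and
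$\theta_1$, such that, uniformly for $x,s\in[a,b]$,
\[
n\,(P_n-P)\Delta_s(x)\to c\,(x+s+c^*)\,e^{\tau(s-x)}K(s-x).
\]
\end{lemma}

\begin{proof}
Given $x_n=x$, the variable $Y_n=\sqrt n\,X_{n+1}/R_n$ has density
$p_{\theta,n}(y)=\E[e^{U_n}\varphi(e^{U_n}y-\theta)]$, and
$x_{n+1}-x_n=\ln(p_{\theta_1,n}/p_{\theta_0,n})(Y_n)$. Since $U_n$ concentrates at
$\ln\rho$, we have $p_{\theta,n}\to p_\theta$ in $L^1$, uniformly in $\theta$ and
$x\in[a,b]$. Hence the law of the increment tends weakly, with the same
uniformity, to that of $Z(Y)$ with $Y\sim p_\theta$. As $Z$ is unbounded below,
we obtain the exit bound, and with it (C2).

For every $n$, the increment is a continuous nonconstant function of $Y_n$, and
its exponential has mean $1$ under $\theta_0$. Its support is thus an interval
with $0$ in its interior. So a nontrivial test is open. For large $n$ this
support contains a fixed interval $[-\eta,\eta]$, because $Z$ takes both signs.
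After finitely many more steps, the support of $x_n$ on $\{N\ge n\}$ covers a
neighborhood of $[a,b]$. This proves (C1).

For (ii), Laplace's method with \eqref{dpsi} and \eqref{state} gives, under
$\theta_i$ and uniformly in $x$,
\[
n\,\E(U_n-\ln\rho_i)\to d_i,\qquad n\,\E(U_n-\ln\rho_i)^2\to\frac1{\kappa_i},\qquad
n\,\E|U_n-\ln\rho_i|^3\to0 .
\]
Here $d_i$ equals $(1-2/\kappa_i)\,x/(\kappa_1-\kappa_0)$ plus a term that does
not depend on $x$. Thus $d_1-d_0=(2x+c^*)/(\kappa_0\kappa_1)$ for a constant
$c^*$. The map $u\mapsto e^u\varphi(e^uy-\theta)$ into $L^1(dy)$ has bounded
derivatives of each order, and differentiation in $u$ acts as
$f\mapsto(yf)'$. Taylor's formula gives
\[
p_{\theta_i,n}=p_{\theta_i}+\frac1n\,(y\,p_{\theta_i}e_i)'+o(1/n)
\quad\text{in }L^1,
\]
where
\[
e_i(y)=d_i+\frac{1+yp'_{\theta_i}/p_{\theta_i}}{2\kappa_i}
=d_i+\frac{1+y^2-2y/t_*}{2\kappa_i}-\frac{y^2}2+\frac y{2t_*} .
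\]
In particular,
\begin{equation}\label{ediff}
e_1(y)-e_0(y)=\frac{2x+c^*+Z(y)}{\kappa_0\kappa_1}.
\end{equation}

Now $P_n\Delta_s(x)=\int\min\{e^{x-s}p_{\theta_1,n},\,p_{\theta_0,n}\}\,dy$. To
first order, we may perturb whichever of the two limiting functions is smaller.
Apart from an $L^1$ error $o(1/n)$, the discrepancy is at most $1/n$ times a fixed
integrable function, and it is confined to the set where the terms of order $1/n$
reverse the inequality. Within any bounded interval this set has measure tending
to zero, uniformly in $x$ and $s$, because $Z$ is a nonconstant polynomial.

Let $(y_-,y_+)=\{y:Z(y)>s-x\}$. If this set is empty, the limit in (ii) and
$K(s-x)$ are both zero. Otherwise $e^{x-s}p_{\theta_1}=p_{\theta_0}$ at $y_\pm$,
and by \eqref{ediff} the limit is
\[
\bigl[y\,p_{\theta_0}e_0-e^{x-s}y\,p_{\theta_1}e_1\bigr]_{y_-}^{y_+}
=-\frac{x+s+c^*}{\kappa_0\kappa_1}\,e^{\tau(s-x)}
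\bigl[y\,\widetilde p(y)\bigr]_{y_-}^{y_+},
\qquad \widetilde p=e^{-\tau Z}p_{\theta_0}.
\]
By the choice of $\tau$, the function $\widetilde p(y)$ is proportional to
$\exp(y^2/2-2y/t_*)$. Hence
$(y\widetilde p)'=-2Z\widetilde p/(\kappa_1-\kappa_0)$, and the last bracket
equals $-2K(s-x)/(\kappa_1-\kappa_0)$.
\end{proof}

Give a finite path the weight $\prod p(\text{step})$, and integrate its free
points with respect to Lebesgue measure. For $i\in\{a,b\}$, let $M_i$ be
$\delta_i$ plus the resulting measure of the last points of all paths that start
at $i$ and then stay in $(a,b)$. Let $M_i^*$ be $\delta_i$ plus the measure of the
first points of all paths that stay in $(a,b)$ until they end at $i$. Reversing a
path and reflecting it about $(a+b)/2$ preserves its weight. So $M_i^*$ is the
mirror image of $M_{a+b-i}$. These measures are finite, since the exit time of the
walk has finite mean.

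\begin{lemma}\label{space}
Let $\mathscr S$ be the space of continuous functions $V$ on $\R$ such that, for
some real $\lambda_0,\lambda_1,c_0,c_1$,
\[
V=\lambda_1e^x\text{ on }(-\infty,a],\qquad V=\lambda_0\text{ on }[b,\infty),\qquad
V-PV=c_0+c_1e^x\text{ on }[a,b].
\]
The map $V\mapsto(c_0,c_1)$ is injective, and the functions
$V_j=\int\Delta_s\,M_j^*(ds)$, $j\in\{a,b\}$, form a basis of $\mathscr S$.
\end{lemma}

\begin{proof}
Suppose that $c_0=c_1=0$. Let $x^\dagger$ be the position of the walk at its first
exit from $(a,b)$ after time zero. From any start $x\in[a,b]$, we have
$V(x)=\E V(x^\dagger)$. We also have $e^x=\E e^{x^\dagger}$, since the walk with
step density $e^zp(z)$ exits almost surely. Starting from $b$ and from $a$,
respectively, we get
\[
\lambda_0=\lambda_1\E[e^{x^\dagger}\mid x^\dagger\le a],\qquad
\lambda_0=\lambda_1\E[e^{x^\dagger}\mid x^\dagger\ge b].
\]
The first expectation is at most $e^a$ and the second is at least $e^b$. Hence
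$\lambda_0=\lambda_1=0$ and $V=0$. Thus $\dim\mathscr S\le2$.

In the sense of distributions, $V_j'-V_j''=M_j^*$. The atoms show that $V_a$ and
$V_b$ are linearly independent. On $(a,b)$, the measure $M_j^*$ has density
$x\mapsto\int p(s-x)M_j^*(ds)$. So $V_j-PV_j$ solves $f''=f'$ there, and
$V_j\in\mathscr S$.
\end{proof}

Define $\widetilde M_i$ and $\widetilde M_i^*$ in the same way, with $q$ in place
of $p$. Then
\begin{equation}\label{tilt}
\widetilde M_i(dx)=e^{-\tau(x-i)}M_i(dx),\qquad
\widetilde M_j^*(ds)=e^{-\tau(j-s)}M_j^*(ds).
\end{equation}
Let $\mathbf T$ be the $2\times2$ matrix with entries
\[
T_{ij}=\iint(x+s+c^*)\,K(s-x)\,\widetilde M_i(dx)\,\widetilde M_j^*(ds),
\qquad i,j\in\{b,a\}.
\]

\begin{lemma}\label{matrix}
The matrix $\mathbf T$ is never zero. For each value of $b-a$, it is singular for
at most two values of $a+b$.
\end{lemma}

\begin{proof}
Translate $(a,b)$ to $I=(-L,L)$, and put $\omega=a+b+c^*$. Then
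$T_{ij}=\omega K_{ij}+D_{ij}$, where $K_{ij}$ and $D_{ij}$ are the integrals of
$K(s-x)$ and of $(x+s)K(s-x)$ in the centered coordinates. They do not depend on
$\omega$. The map $(x,s)\mapsto(-s,-x)$ and the mirror symmetry give
\[
K_{aa}=K_{bb},\qquad D_{ab}=D_{ba}=0,\qquad D_{bb}=-D_{aa}=:d .
\]
Consequently $T_{bb}-T_{aa}=2d$ and $\det\mathbf T=\omega^2\det(K_{ij})-d^2$. It
suffices to prove that $d>0$.

Let $\mathfrak m$ be the finite measure on paths $(y_0,\dots,y_k)$ in $I$,
$k\ge0$, given by $dy_0\prod_{i=1}^kq(y_i-y_{i-1})\,dy_i$. We claim that
\begin{equation}\label{trace}
d=\int K(y_0-y_k)\,d\mathfrak m .
\end{equation}
Fix the steps of a path, and slide it from its lowest position in $[-L,L]$ to its
highest. The difference $y_0-y_k$ stays constant, while $y_0+y_k$ increases by
twice the distance moved. Twice the integral over $y_0$ in \eqref{trace} is
therefore the value of $(y_0+y_k)K(y_0-y_k)$ in the highest position minus its
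value in the lowest. For almost all steps, the highest path touches $L$ exactly
once. Cut it there, and integrate over the steps. The pair $(y_0,y_k)$ then has
the measure $\widetilde M_b^*\otimes\widetilde M_b$, and the contribution is
$D_{bb}$. The lowest path contributes $D_{aa}$ in the same way. Since
$D_{bb}-D_{aa}=2d$, this proves \eqref{trace}. (This cutting argument is a path
form of the Gohberg--Semencul formula \cite{GS}.)

By the definition of $K$,
\[
K(y_0-y_k)=\int_{v>y_0}v\,q(v-y_k)\,dv-\int_{v<y_k}y_k\,q(y_0-v)\,dv .
\]
Insert this in \eqref{trace}. All integrals converge absolutely, because the
support of $q$ is bounded above. The first term appends $v$ to the path, and the
second puts $v$ in front of it. Both terms integrate the last point of the longer
path over paths whose last point exceeds their first. Hence the parts with
$v\in I$ cancel. There remain $v\ge L$ in the first term and $v\le-L$ in the
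second. Reverse and reflect the paths of the second kind. We obtain
\[
d=\int\Bigl[\int_L^\infty(y_0+v)\,q(v-y_k)\,dv\Bigr]d\mathfrak m .
\]
Here $y_0+v>0$, and $q$ has positive mass on $(0,\infty)$. Thus $d>0$.
\end{proof}

We can now prove the theorem. Let $\Theta$ be $\{\theta_0\}$, $\{\theta_1\}$ or
$[\theta_0,\theta_1]\cup\Theta'$, and suppose that no closed plan dominates the
test on $\Theta$. Take $\lambda_0,\lambda_1,\Pi$ from Theorem \ref{multiplier}. By
\eqref{indiff}, $\int(f_\theta/f_{\theta_0})(n,b_n)\,\Pi(d\theta)\le\lambda_0$. By
\eqref{ratio} and Fatou's lemma, $\Pi$ has no mass in $(\theta_0,\theta_1)$. Let
$c_i=\Pi(\{\theta_i\})$. Set $V=\lambda_1e^x$ for $x\le a$ and $V=\lambda_0$ for
$x\ge b$.

Divide \eqref{indiff} by $f_{\theta_0}$, and use \eqref{ratio} and Lemma
\ref{step}(i) to discard the contribution of $\Theta'$. For the chain started at
$x_n=i\in\{a,b\}$, we get
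\begin{equation}\label{bayes}
\E_{\theta_0}\Bigl[\sum_{k=n}^{N_n-1}(c_0+c_1e^{x_k})+V(x_{N_n})\Bigr]=V(i)+o(1/n).
\end{equation}
For $x\in(a,b)$, define $V(x)$ as the corresponding expectation for the random
walk started at $x$. On $[a,b]$ this expectation is the continuous function
$c_0+c_1e^x+PV(x)$. By Lemma \ref{step}(i), the stopped chain converges in law to
the stopped walk, with uniformly geometric tails. Letting $n\to\infty$ in
\eqref{bayes} shows that $V\in\mathscr S$. Moreover, $(c_0,c_1)\ne(0,0)$.
Otherwise Lemma \ref{space} gives $\lambda_0=\lambda_1=0$, and then \eqref{indiff}
gives $\Pi=0$.

Substitute $c_0+c_1e^x=V-PV$ in \eqref{bayes}. The martingale identity for
$V(x_k)$ turns it into
\[
n\,\E_{\theta_0}\sum_{k=n}^{N_n-1}(P_kV-PV)(x_k)\to0 .
\]
Write $V=u_aV_a+u_bV_b$. By both parts of Lemma \ref{step} and by \eqref{tilt},
the left side tends to $c\,e^{-\tau i}\sum_jT_{ij}\,u_je^{\tau j}$. Hence the
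nonzero vector $(u_je^{\tau j})$ lies in the kernel of $\mathbf T$. Statement (II)
now follows from Lemma \ref{matrix}.

If (I) failed, the choices $\Theta=\{\theta_0\}$ and $\Theta=\{\theta_1\}$ would
give two such functions $V$, one with $c_0>0=c_1$ and one with $c_1>0=c_0$. They
are linearly independent, so $\mathbf T=0$. This contradicts Lemma \ref{matrix}.

For the two-sided test, take $|W_n|=t\sqrt n$ and multiply $Y_n$ by the sign of
$W_n$. For $\theta,t\ge0$, the function $(f_\theta+f_{-\theta})/2$ lies between
$f_\theta/2$ and $f_\theta$, so \eqref{ratio} is unchanged. The conditional
density of $Y_n$ is a mixture of the densities above for $\theta$ and $-\theta$,
with weights proportional to $f_\theta$ and $f_{-\theta}$. At $\theta=0$ the two
densities coincide. At $\theta=\theta_1$ the second weight is exponentially small,
since $\psi(-\theta_1,t_*)<\psi(\theta_1,t_*)$. For other $\theta$, the exit bound
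holds for each component. The only change is thus that $x$ becomes $x+\ln2$ in
\eqref{state}, which adds $2\ln2$ to $c^*$. The rest of the proof is the same.
\qed

\section{Proof of Theorem \ref{multiplier}}

Let $\mathscr B=\R^2\times C_0(\Theta)$, and let $\mathscr B_+$ be its cone of
nonnegative elements. For large $n$ and $w\in O_n$, put
\[
\mathbf r_n(w)=\Bigl(f_{\theta_0}\Pr\nolimits^{n,w}_{\theta_0}\{\text{Reject}\},\ \
f_{\theta_1}\Pr\nolimits^{n,w}_{\theta_1}\{\text{Accept}\},\ \
\theta\mapsto f_\theta\,\E^{n,w}_\theta(N_n-n)\Bigr),
\]
where each $f$ is evaluated at $(n,w)$. Each coordinate is a sum over $k$ of terms
$\E_0^{n,w}[f_\theta(n+k,W_{n+k});\,E_k]$, where the event $E_k$ compares
$W_{n+1},\dots,W_{n+k}$ with the boundaries. By Lemma \ref{chain}, these variables
are bounded, have no atoms, and depend continuously on $w$ for fixed angles. So
each term is continuous in $(w,\theta)$. By (C2), $\mathbf r_n$ is a continuous map
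into $\mathscr B$, and the ASN of the plan is finite on
$\Theta\cup\{\theta_0,\theta_1\}$.

Let $\mathscr V$ be the linear span, over all large $n$, of the vectors
\[
\mathbf v_n^-=\mathbf r_n(a_n)-(0,\,f_{\theta_1}(n,a_n),\,0),\qquad
\mathbf v_n^+=\mathbf r_n(b_n)-(f_{\theta_0}(n,b_n),\,0,\,0).
\]
Suppose that $\mathscr V+\mathscr B_+$ is not dense in $\mathscr B$. By the
Hahn--Banach theorem, some nonzero continuous functional is nonnegative on this
cone. It is then nonnegative on $\mathscr B_+$ and zero on $\mathscr V$. By the
Riesz representation theorem it is a triple $(\lambda_0,\lambda_1,\Pi)$, and this
triple satisfies \eqref{indiff}. It remains to construct a dominating closed plan
when the cone is dense. In that case, for every $\mathbf y\in\mathscr B$ there is a
finite sum
\[
\mathbf v=\sum_n(u_n^-\mathbf v_n^-+u_n^+\mathbf v_n^+)
\]
with $\mathbf v\le\mathbf y+\frac12$ in every coordinate and at every $\theta$.

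First let $\Theta$ be compact. Choose $\mathbf v\le-1$, and let $\eta>0$ be small.
We change the finitely many boundaries involved, in increasing order of $n$. At
time $n$, let $\mathfrak p_n$ be the distribution of $W_n$ on $\{N\ge n\}$ under
$\theta=0$, for the plan as changed so far. It has no atoms. Move $b_n$ across an
interval of $\mathfrak p_n$-measure $\eta|u_n^+|$, outward if $u_n^+>0$ and inward
if $u_n^+<0$. Treat $a_n$ in the same way, using $u_n^-$.

The earlier changes alter $\mathfrak p_n$ by $O(\eta)$ in total variation. By
(C1), the required intervals therefore exist for small $\eta$, and they shrink to
the boundary points as $\eta\to0$. The later boundaries are still the original
ones. By the Markov property and the continuity of $\mathbf r_n$, the two moves
change $(\alpha,\beta,\E_\theta N)$ by
$\eta(u_n^-\mathbf v_n^-+u_n^+\mathbf v_n^+)+o(\eta)$ in $\mathscr B$. The total
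change is $\eta\mathbf v+o(\eta)$, so the new plan dominates for small $\eta$.

Next let $\Theta=\R$. Before the changes above, we make one more: we stop at $n=2$
if $|W_2|\ge w_\eta$, where $\Pr\{|W_2|\ge w_\eta\mid\theta=0\}=\eta$. On this
event at least one observation is saved. Its probability is at least $\eta$ under
every $\theta$, because the two-sided fixed-sample $t$-test is unbiased. So the ASN
falls by at least $\eta$ at every $\theta$. Each error probability rises by at most
$M\eta$, where $M$ bounds $f_{\theta_0}(2,\cdot)$ and $f_{\theta_1}(2,\cdot)$ on
$[-\sqrt2,\sqrt2]$. Now make the changes corresponding to
$\mathbf y=(-M-1,\,-M-1,\,0)$. In total, both error probabilities and the ASN fall
by at least $\eta/2-o(\eta)$, uniformly in $\theta\in\R$.

In either case, fix a small $\eta$ and close the new plan by setting $a_s=b_s=0$.
This cannot increase the sample number. It changes each error probability by at
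most $\Pr\{N\ge s\mid\theta_i\}$, which tends to zero as $s\to\infty$. For large
$s$, the closed plan therefore dominates the original one on $\Theta$. \qed

\end{document}
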